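# Composite Pendula with Comparable Rods Have No Spectral Dimension Between One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg and Riser observed that composite pendula have a constant density of modes at low frequency, and suggested that spectral dimension $d_S=1$ is universal for highly connected systems. We find the values that $d_S$ can take for pendula. For uncharged pendula, branched or not, with arbitrary masses and with typical rod length comparable to the mean, these values are exactly $[0,1]\cup[2,\infty]$. The same holds for unbranched like-charged pendula whose lengths and charges have bounded ratios, provided no finite fraction of the modes escapes to infinite frequency. For uncharged pendula we obtain the optimal constant in the underlying lower bound, and two-sided geometric bounds on $\sum_j\omega_j^{-2q}$ for all $q\ge1$. Finally, a large uniformly random labelled tree of identical uncharged beads and rods has integrated density of modes asymptotic to $(\omega^2l/g)^2$ at low frequency, so that $d_S=4$.

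---

*Introduction.* Near a stable equilibrium, a mechanical system with $N$ degrees of freedom is described by a mass matrix $\mathbf M$ and a stiffness matrix $\mathbf K$. Its squared frequencies $\omega_j^2$ are the eigenvalues of $\mathbf M^{-1}\mathbf K$. Let $n(\omega)$ count the frequencies not exceeding $\omega$. We consider sequences of systems for which $n(\omega)/N$ tends to a nondecreasing function $\mathcal N(\omega)\not\equiv0$ at its points of continuity. The spectral dimension is

$$d_S=\lim_{\omega\to0}\frac{\log\mathcal N(\omega)}{\log\omega},$$

when this limit exists, with $d_S=\infty$ if $\mathcal N$ vanishes near zero.

A perfect one-dimensional crystal has $d_S=1$. Broadly distributed independent masses or springs can lower this value [1,2]. Networks of springs on fractals often have $1<d_S<2$, the best known value being $4/3$ for generic random trees [3,4].

Feinberg and Riser [5] studied highly connected systems, in which $\mathbf M$ and $\mathbf K$ are full matrices. They found $d_S=1$ numerically for multi-segmented pendula, with and without charges, and analytically for a random matrix model. They suggested that this value is universal.

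Here we determine how far this holds for pendula once the masses are left free. The value $1$ is not universal, but it cannot be raised by a small amount: for rods of comparable length, the next available value is $2$. We prove this and construct pendula with every remaining dimension. We then relate the dimensions above $2$ to the geometry of the hanging structure.

*Branched Pendula.* Consider a rooted tree of $N$ beads. Bead $v$ has mass $m_v>0$ and hangs from its parent $\hat v$ by a massless rod of length $l_v$. The top bead hangs from a fixed pivot. The motion is planar, and rods do not obstruct each other. Pendula are uncharged unless we say otherwise.

Let $T_v$ consist of $v$ and all its descendants, and let $\mu_v$ be its mass. In terms of the horizontal displacements $x_v$, with $x=0$ at the pivot, the two quadratic forms are

$$M[x]=\sum_v m_vx_v^2,\qquad K[x]=g\sum_v\frac{\mu_v}{l_v}(x_v-x_{\hat v})^2. \tag{1}$$

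For an unbranched tree, the angles $\theta_v=(x_v-x_{\hat v})/l_v$ give the gravitational pendulum of [5], with its full mass matrix.

A unit horizontal force on bead $b$ tilts each rod $v$ between $b$ and the pivot by $1/(g\mu_v)$. Hence $(\mathbf K^{-1})_{ab}=\sum_{v:\,a,b\in T_v}l_v/(g\mu_v)$, that is,

$$\mathbf A:=g\,\mathbf K^{-1}\mathbf M=\sum_v l_v\mathbf P_v. \tag{2}$$

Here $\mathbf P_v$ is the projection, orthogonal in the metric $\mathbf M$, onto the indicator function of $T_v$. Taking the trace gives

$$\sum_j g/\omega_j^2=\sum_v l_v, \tag{3}$$

an identity due to Braun [6] for chains and to Meinsma [7] for trees.

From now on the mean rod length is $1$. We let $g=g_N$ depend on $N$, which accounts for any rescaling of frequencies. The scaling of [5] corresponds to $g_N\propto1/N$. We call the rods *comparable* if

$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\frac1N\#\{v:l_v<\delta\}=0. \tag{4}$$

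This holds almost surely for i.i.d. positive lengths with finite mean.

*The Forbidden Interval.* For a spring chain with independent disorder, the zero-frequency density of modes is known to be $\pi^{-1}$ times the square root of mean mass times mean compliance [2]. Our masses have no statistical structure, and the tensions $g\mu_v$ may vary exponentially fast. What replaces independence is that the same $m_v$ supplies both the inertia of a bead and the jump in tension across it.

**Theorem 1.** *Consider uncharged pendula with comparable rods, arbitrary tree shapes and arbitrary masses.*

*(a) If $g_N\to0$, then $\rho_0=\lim_{\omega\to0}\mathcal N(\omega)/\omega$ exists in $(0,\infty]$, and*

$$\rho_0\ \ge\ \frac2\pi\,\sup_{\Omega>0}\frac{\mathcal N(\Omega)}{\Omega}. \tag{5}$$

*(b) Otherwise $\int\omega^{-2}\,d\mathcal N<\infty$, so that $\mathcal N(\omega)=o(\omega^2)$.*

*In particular, $d_S\notin(1,2)$.*

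Part (b) follows from (3) and Fatou's lemma, along a subsequence on which $g_N$ is bounded below. In (a) we may assume $\mathcal N(0+)=0$, since otherwise $\rho_0=\infty$. The proof uses a local limit in the sense of Aldous [8] and an inequality of Krein [9].

We first show that the tree is locally a chain under constant tension. On displacements supported on pairwise non-adjacent beads, both forms (1) are diagonal. A free end $v$ has Rayleigh quotient $g/l_v$. So there are at most $n(\sqrt{g/\delta})=o(N)$ free ends with $l_v\ge\delta$, and by (4) there are $o(N)$ free ends in all. A tree has fewer branch points than free ends. Thus all but $o(N)$ beads have exactly one child $v'$. The map $v\mapsto v'$ is injective, so it preserves the uniform distribution on beads up to an error $o(1)$.

Put $u_v=m_v/(g\mu_v)$. A bead with one child, with $l_v,l_{v'}\ge\delta$ and $u_v\ge R$, has Rayleigh quotient at most $2/(\delta R)$. At least half of these beads lie in generations of the same parity, so their number is at most $2n(\sqrt{2/(\delta R)})$. By (4) and $\mathcal N(0+)=0$, the variable $u_v$ is therefore tight when $v$ is uniformly random. It follows that

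$$\mu_{v'}/\mu_v=1-g_Nu_v\to1\quad\text{in probability}. \tag{6}$$

Now list the pairs $(l,u)$ at $v',v'',\dots$. Along a subsequence, this list converges in law to a stationary sequence $(\ell_j,u_j)_{j\ge1}$, with $\ell_j>0$, $\mathbb E\ell_j\le1$ and $0\le u_j<\infty$. Let $\nu_B(\omega)$ count the frequencies not exceeding $\omega$ of the string with fixed ends, unit tension, gaps $\ell_1,\dots,\ell_B$ and point masses $u_1,\dots,u_{B-1}$. We claim that for $\omega'<\omega<\omega''$,

$$\frac{\mathbb E\nu_B(\omega')}{B}\le\mathcal N(\omega)\le\frac{1+\mathbb E\nu_B(\omega'')}{B}. \tag{7}$$

To see this, pin all beads whose generation has a given residue modulo $B$. Also pin the $o(N)$ beads that do not lie in an unbranched run of $B$ rods between two of these. Each pin lowers $n(\omega)$ by zero or one, and the pinned system splits into independent runs. Divide both forms of a run with top bead $v$ by $g\mu_v$. By (6), they converge in law to the forms of the string, and so do the inverse squared frequencies. Averaging over the residue gives (7).

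Write $L_B=\sum_{j\le B}\ell_j$, $V_B=\sum_{j\le B}u_j$ and $w_B=\sqrt{L_BV_B}/B$. Let $\bar\ell\in(0,\infty)$ and $\bar u\in[0,\infty]$ be the conditional means of $\ell_1$ and $u_1$ given the shift-invariant events. Birkhoff's theorem and the conditional Cauchy–Schwarz inequality give

$$w_B\to w:=\sqrt{\bar\ell\,\bar u}\ \text{ almost surely},\qquad \mathbb Ew_B\le\mathbb Ew. \tag{8}$$

Krein's inequality states that

$$\nu_B(\omega)\le\tfrac12\,\omega Bw_B. \tag{9}$$

Indeed, the $k$-th mode of the string has $k$ nodal intervals. On one of length $L$ and mass $V$ we have $4\max x^2/L\le\int x'^2\le\omega_k^2V\max x^2$. Thus $2\le\omega_k\sqrt{LV}$, and summing with Cauchy–Schwarz gives (9). Letting $B\to\infty$ in (7), we obtain

$$\mathcal N(\Omega)\le\tfrac12\,\Omega\,\mathbb Ew\qquad\text{for all }\Omega>0. \tag{10}$$

It remains to show that $\rho_0=\mathbb Ew/\pi$. Fix $z>0$ and rescale the string to $[0,1]$. Then $\nu_B(z/B)$ counts the frequencies not exceeding $z$ of the string with mass measure

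$$\frac{L_B}{B^2}\sum_{j\le B}u_j\,\delta_{L_j/L_B}.$$

If $w<\infty$, Birkhoff's theorem shows that this measure tends weakly to $w^2$ times Lebesgue measure. The unit ball of $H^1_0(0,1)$ is compact in $C[0,1]$, so the mass forms converge uniformly on it. Hence the $k$-th frequency tends to $k\pi/w$, and

$$\frac{zw}{\pi}-1\le\liminf_B\nu_B(z/B)\le\limsup_B\nu_B(z/B)\le\frac{zw}{\pi}.$$

Truncating the masses shows that the lower bound also holds when $w=\infty$.

By (7) and Fatou's lemma, $\liminf_{\omega\to0}\mathcal N(\omega)/\omega\ge\mathbb Ew/\pi-1/z$. If $\mathbb Ew<\infty$, apply Fatou's lemma to $zw_B/2-\nu_B(z/B)$, which is nonnegative by (9). With (7) and (8) this gives $\limsup_{\omega\to0}\mathcal N(\omega)/\omega\le\mathbb Ew/\pi+1/z$. Letting $z\to\infty$ gives $\rho_0=\mathbb Ew/\pi$, and (10) becomes (5). ∎

Some condition on the rods is necessary. For a chain, $\mathbf A$ is similar to the symmetric matrix with entries $\sqrt{l_il_k\mu_k/\mu_i}$ for $i\le k$. If $m_k=\epsilon^k$ and $\epsilon\to0$, the frequencies tend to $\sqrt{g/l_k}$. Unrestricted lengths therefore produce any spectral dimension.

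*Charged Pendula.* Return to the chain of [5], with charge $Q_0$ on the pivot and charges $Q_1,\dots,Q_N$ on the beads. Its Coulomb matrix adds to $K$ the form

$$U[x]=\sum_{0\le i<j\le N}\frac{Q_iQ_j}{r_{ij}^2}\ \min_{\vartheta}\sum_{i<k\le j}l_k(\theta_k-\vartheta)^2,\qquad r_{ij}=\sum_{i<k\le j}l_k.$$

This agrees with the matrix in [5], because the minimum equals $r_{ij}^{-1}\sum_{i<a<b\le j}l_al_b(\theta_a-\theta_b)^2$.

**Corollary.** *Suppose that $1/\kappa\le l_k\le\kappa$ and $Q\le Q_k\le\kappa Q$, where $\kappa$ is fixed and $Q\ge0$ may depend on $N$. Let the masses and $g_N\ge0$ be arbitrary, and suppose that $\mathcal N(\infty)=1$. Then either $\liminf_{\omega\to0}\mathcal N(\omega)/\omega>0$ or $\int\omega^{-2}d\mathcal N<\infty$.*

If $g_N\not\to0$, the second alternative follows from (3) and $U\ge0$. Suppose that $g_N\to0$. We may take $g_N>0$, since a small enough change of $g_N$ moves every frequency by less than $1/N$. Put $\tau=Q^2\log N$. The constants below depend only on $\kappa$.

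At most $r$ pairs with $j-i=r$ span a given rod. Taking $\vartheta=0$ therefore gives

$$K+U\le K':=\sum_k(g\mu_k+C\tau)\,l_k\theta_k^2.$$

The form $K'$ belongs to the uncharged pendulum whose last bead carries an extra mass $C\tau/g$. The two mass forms agree when $x_N=0$, so the counting function of this pendulum satisfies $n'\le n+1$.

Next let $x$ be supported on the even beads in $[N/4,3N/4]$. For each such bead $k$, the angles $\theta_k$ and $\theta_{k+1}$ have opposite signs. These two rods thus contribute at least $x_k^2/\kappa$ to every minimum with $i<k<j$. There are $r-1$ such pairs with $j-i=r$ when $r\le N/4$. Hence $U\ge c\tau\sum x_k^2$, and $K'\le C'(K+U)$ on this subspace.

Choose $\Omega$ with $n(\Omega)\ge7N/8$ for large $N$. The span of the corresponding modes meets our subspace in dimension at least $N/8-O(1)$. So $n'(\sqrt{C'}\,\Omega)\ge N/8-O(1)$. Any subsequential limit $\mathcal N'$ of $n'/N$ is therefore nonzero and satisfies $\mathcal N'\le\mathcal N$. Theorem 1(a), applied to $\mathcal N'$, gives the first alternative. ∎

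*Pendula of Every Allowed Dimension.* Varying the masses of a chain is enough to reach all the values not excluded so far.

**Theorem 2.** *For every $d\in[0,1]\cup[2,\infty]$ there are unbranched pendula with equal rods, $\mathcal N(\infty)=1$ and $d_S=d$. They may be uncharged or carry equal, sufficiently small, nonzero charges. The constant $2/\pi$ in (5) is attained.*

The ratios $a_k=\mu_k/m_k>1$ can be chosen freely for $k<N$. In the variables $\sqrt{m_k}\,x_k$, the matrix $\mathbf M^{-1}\mathbf K$ is tridiagonal, with diagonal entries $g(2a_k-1)$ and off-diagonal entries $-g\sqrt{(a_k-1)a_{k+1}}$. A long stretch with constant $a$ is a Toeplitz block. Its frequencies are asymptotically distributed as

$$\omega_a(q)^2=g\Big[(\sqrt a-\sqrt{a-1})^2+4\sqrt{a(a-1)}\,\sin^2(q/2)\Big], \tag{11}$$

with $q$ uniform on $[0,\pi]$.

Given positive weights $p_1,p_2,\dots$ of sum one, use stretches of $\lfloor p_jN\rfloor$ beads for $j\le\frac14\log_2N$. The junctions and the leftover beads form a perturbation of rank $o(N)$. So $\mathcal N$ is the mixture of the limits of (11), with weights $p_j$.

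For $2\le d<\infty$, take $g=1$, $a=4^j$ on stretch $j$, and $p_j\propto2^{-j(d-2)}j^{-2}$. By (11),

$$\tfrac14(4^{-j}+4^jq^2)\le\omega_a(q)^2\le4^{-j}+4^jq^2.$$

For $\omega\le1$, consider the fraction of the modes of stretch $j$ lying below $\omega$. It is zero if $\omega<2^{-j-1}$, and it is always at most $2^{1-j}\omega/\pi$. It is at least $2^{-1-j}\omega/\pi$ if $\omega\ge2^{1-j}$. Summing over $j$ gives $\mathcal N(\omega)\asymp\omega^d/\log^2\omega$ as $\omega\to0$. A single stretch with $a=4$ gives $d_S=\infty$.

For $0\le d\le1$, take $g=1/N$, $a=4^{-j}N$ and $p_j\propto2^{-jd}j^{-2}$. Then $\omega_a(q)\to2^{1-j}\sin(q/2)$, and

$$\mathcal N(\omega)\asymp\sum_jp_j\min(1,2^j\omega)=\omega^{d+o(1)}.$$

A single stretch with $a=N$ gives the perfect crystal, $\mathcal N=\frac2\pi\arcsin(\omega/2)$. It attains equality in (5) at $\Omega=2$.

Finally, add equal charges so small that no frequency moves by more than $1/N$. Both matrices are then full in the angular coordinates, and $\mathcal N$ is unchanged. ∎

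*Sum Rules and the Depth of the Hanging Mass.* We now extend (3) to higher inverse powers of the frequencies. Such sums are powers of Schatten norms of Hardy operators on trees, for which Evans, Harris and Lang [10] gave estimates with general weights. The special form (2) allows a direct geometric answer, with constants independent of the pendulum.

Let $y$ be an interior point of a rod, and regard everything hanging from $y$ as a pendulum with pivot $y$. For this pendulum, let $\mathbf A_y$ be the operator (2), $h$ the depth of a bead below $y$, and $\langle\cdot\rangle_y$ the average over beads weighted by mass. We write $\int dy$ for integration along all the rods.

**Theorem 3.** *For every uncharged pendulum, with any shape, lengths and masses, and every real $p\ge0$,*

$$c_p\int\langle h^p\rangle_y\,dy\ \le\ \frac1{p+1}\sum_j\Big(\frac g{\omega_j^2}\Big)^{p+1}\ \le\ 4\int\langle h^p\rangle_y\,dy.$$

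*Here $c_p=1/2$ for $p<1$ and $c_p=1/\Gamma(p+1)$ for $p\ge1$. For $p=0,1,2$ the middle term equals $\int\langle h^p\rangle_y\,dy$.*

Let $\Xi_y$ be the spectral probability measure of $\mathbf A_y$ in the constant function $1$. As $y$ climbs rod $v$, the derivative of $\mathbf A_y$ is $\mathbf P_v$. So for integer $k\ge0$, the derivative of $\operatorname{Tr}\mathbf A_y^{k+1}$ is $(k+1)\int s^k\,\Xi_y(ds)$. At the lower end of the rod, this trace is the sum of the traces for the pendula hanging from bead $v$. Integrating over all rods and comparing moments of compactly supported measures, we obtain

$$n\big(\sqrt{g/s}\,\big)\,ds=\int\Xi_y(ds)\,dy. \tag{12}$$

This is an instance of the spectral averaging of Birman and Solomyak [11]. Since the $p$-th moment of the left side is the middle term in the theorem, it suffices to prove, dropping the index $y$, that

$$c_p\langle h^p\rangle\le\int s^p\,\Xi(ds)=\langle\mathbf A^p1\rangle\le4\langle h^p\rangle. \tag{13}$$

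By (2), $\mathbf A1=h$. This gives $\langle\mathbf A^p1\rangle=\langle h^p\rangle$ for $p=0,1,2$.

For the upper bound, cut the pendulum at depth $t$. Let $\mathcal F_t$ be the partition into the subtrees hanging from the cut and the single beads above it. These partitions become finer as $t$ grows, and (2) reads

$$\mathbf A=\int_0^\infty\Pi_t\,dt,\qquad \Pi_tf=1_{\{h>t\}}\,\langle f\mid\mathcal F_t\rangle. \tag{14}$$

Thus $|h^{-1}\mathbf Af|$ is bounded by the martingale maximal function of $f$, and Doob's inequality gives $\|h^{-1}\mathbf A\|\le2$. Taking adjoints, $\mathbf A^2\le4h^2$. The Löwner–Heinz inequality then gives $\mathbf A^r\le4h^r$ for $0\le r\le2$.

Write $p=2k+r$ with $k$ an integer and $0\le r<2$. Then $\langle\mathbf A^p1\rangle\le4\langle\mathbf A^kh^r\mathbf A^k1\rangle$, which settles $k=0$. For $k\ge1$, note that $h^{-1}\mathbf A$ is a stochastic matrix with invariant measure $m_vh(v)$. For its stationary chain $Z_0,Z_1,\dots$, Hölder's inequality gives

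$$\langle\mathbf A^kh^r\mathbf A^k1\rangle=\langle h\rangle\,\mathbb E\Big[h(Z_k)^r\prod_{i=1}^{2k-1}h(Z_i)\Big]\le\langle h\rangle\,\mathbb E\,h(Z_0)^{p-1}=\langle h^p\rangle.$$

This last step is a weighted form of the Fiol–Garriga bound on the number of walks in a graph [12].

For the lower bound with $p\ge1$, note from (1) that $-\mathbf A^{-1}$ generates a continuous-time walk on the beads, killed at the pivot. Its lifetime $\zeta$ satisfies $\mathbb P_v(\zeta>t)=(e^{-t\mathbf A^{-1}}1)(v)$. Hence $\mathbb E_v\zeta^p=\Gamma(p+1)(\mathbf A^p1)(v)$ and $\mathbb E_v\zeta=h(v)$. Jensen's inequality gives the bound.

For $0<p<1$, fix $z>0$ and let $f=\psi(h)$ with $\psi(t)=1-e^{-t/z}$. By (1) and Cauchy–Schwarz on each rod, $\langle f\,\mathbf A^{-1}f\rangle\le\langle\int_0^h\psi'^2\rangle$. The variational formula for $(1+z\mathbf A^{-1})^{-1}$ now gives

$$\int\frac{s}{s+z}\,\Xi(ds)\ \ge\ \Big\langle2f-f^2-z\int_0^h\psi'^2\Big\rangle=\tfrac12\big\langle1-e^{-2h/z}\big\rangle\ \ge\ \tfrac12\Big\langle\frac h{h+z}\Big\rangle.$$

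Integrating against $z^{p-1}dz$ completes the proof of (13). ∎

Now take identical beads, unit rods and $g=1$. Suppose that for a uniformly random bead $v$, the subtree $T_v$ converges in law to an almost surely finite random tree $T$. Pick $y$ uniformly on the top rod of $T$. Draw $S$ from $\Xi_y$, and let $D$ be the depth below $y$ of a uniformly chosen bead of $T$.

There are countably many finite trees, so the convergence of $T_v$ holds in total variation. By (12), the monotone functions $n(s^{-1/2})/N$ converge in $L^1(ds)$ to the density of $S$. Hence $\mathcal N$ exists, and

$$\mathbb P(S>s)=\int_s^\infty\mathcal N(t^{-1/2})\,dt. \tag{15}$$

By (13), $S$ and $D$ have the same finite moments. So whenever $d_S$ exists for such a sequence,

$$d_S=2+2\sup\{p\ge0:\mathbb ED^p<\infty\}. \tag{16}$$

*Random Tree Model.* The chains with $d_S\ge2$ constructed above have exponentially decreasing masses. Branching gives such dimensions with identical beads.

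Let $T$ be a Galton–Watson tree whose offspring variable $\xi$ is aperiodic and has mean one. We assume either that $\xi$ has finite variance $\sigma^2>0$, in which case we put $\alpha=2$, or that $\mathbb P(\xi>k)\sim Ck^{-\alpha}$ with $1<\alpha<2$. Condition the tree to have $N$ beads and hang it by its root. Poisson offspring give the uniformly random rooted labelled tree, with $\sigma=1$.

**Theorem 4.** *For these trees, with identical uncharged beads, unit rods and $g=1$, the functions $n(\omega)/N$ converge in probability to a deterministic $\mathcal N$ at its points of continuity. As $\omega\to0$,*

$$\mathcal N(\omega)\sim C_\xi\,\omega^{2\alpha/(\alpha-1)},\qquad 0<C_\xi<\infty.$$

*If the variance is finite, then $\mathcal N(\omega)\sim\omega^4/\sigma^2$.*

Put $\beta=1-1/\alpha$. List the beads in depth-first order and give each an interval of length $1/N$. Their depths then form a step function $h_N$ on $[0,1]$. We use four known facts.

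1. For each finite tree $t$, the fraction of beads with $T_v=t$ tends in probability to $\mathbb P(T=t)$ [8,13].
2. By the Otter–Dwass formula [13] and the local limit theorem, $\mathbb P(|T|=N)\sim bN^{-1-1/\alpha}$ with $b>0$. For $\alpha=2$, $b=1/(\sigma\sqrt{2\pi})$.
3. The function $N^{-\beta}h_N$ converges in law, in the uniform norm, to a nonzero continuous function $\eta\ge0$ with $\eta(0)=\eta(1)=0$ [14]. For $\alpha=2$, $\eta$ is $2/\sigma$ times the standard Brownian excursion, whose mean area is $\sqrt{\pi/8}$.
4. Every moment of $N^{-\beta}\max h_N$ is bounded in $N$ [15].

The first fact gives the convergence to $\mathcal N$ and formula (15). Let $X_N$ have the law of $N^{-\beta}S$ given $|T|=N$. We show that $X_N$ converges in law. By Skorokhod's representation, we may assume that $N^{-\beta}h_N\to\eta$ uniformly, almost surely.

Each subtree occupies an interval. So the projection $\Pi_{tN^\beta}$ in (14) extends to $L^2[0,1]$: it averages over each block of a partition of $\{h_N>tN^\beta\}$ into intervals, and vanishes elsewhere. A block can begin only at a bead of depth at most $tN^\beta+1$. Let $\Pi^\eta_t$ be the corresponding projection for the components of $\{\eta>t\}$.

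Exclude the countably many $t>0$ that are local minimum values of $\eta$ or have $|\{\eta=t\}|>0$. Let $I$ be a component of $\{\eta>t\}$. Any compact subinterval of $I$ eventually lies in a single block. Since $\eta<t$ at points arbitrarily close to both ends of $I$, that block converges to $I$. The total length of all blocks tends to $|\{\eta>t\}|$, so finitely many such blocks account for all but an arbitrarily small part of it. Hence $\Pi_{tN^\beta}f\to\Pi_t^\eta f$ for bounded $f$, and therefore for all $f\in L^2$.

Moving $y$ along the top rod changes $\mathbf A_y$ by at most $1$ in norm. By (14), the operators $N^{-\beta}\mathbf A_y$ thus have bounded norms and converge strongly to $\mathbf A^\eta=\int\Pi^\eta_t\,dt$. Their spectral measures in the function $1$ converge as well. So $X_N$ converges in law to a variable $X$.

By (14), $X_N\le N^{-\beta}\max h_N$, so every moment of $X_N$ is bounded in $N$. Since $\mathbf A^\eta1=\eta$,

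$$\mathbb EX=\mathbb E\int_0^1\eta>0. \tag{17}$$

Now let $\gamma=1/(\alpha\beta)=1/(\alpha-1)$. In the sum

$$\mathbb P(S>s)=\sum_N\mathbb P(|T|=N)\,\mathbb P(X_N>sN^{-\beta})$$

substitute $N=\lceil rs^{1/\beta}\rceil$. As $s\to\infty$,

$$s^\gamma\,\mathbb P(S>s)\to b\int_0^\infty r^{-1-1/\alpha}\,\mathbb P(X>r^{-\beta})\,dr=b\alpha\,\mathbb EX^\gamma.$$

Dominated convergence applies here, because Markov's inequality for $X_N^{1/\beta}$ bounds the integrand by a constant times $r^{-1-1/\alpha}\min(1,r)$.

The density in (15) is monotone, so the monotone density theorem allows us to differentiate this asymptotic relation. We obtain

$$\mathcal N(\omega)\sim\gamma b\alpha\,\mathbb E[X^\gamma]\;\omega^{2\gamma+2},\qquad 2\gamma+2=\frac{2\alpha}{\alpha-1}.$$

For finite variance $\gamma=1$, and only the mean (17) is needed:

$$C_\xi=\frac2{\sigma\sqrt{2\pi}}\cdot\frac2\sigma\sqrt{\frac\pi8}=\frac1{\sigma^2}.\qquad∎$$

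*What Remains Universal at Small Frequencies.* For uncharged pendula with comparable rods, one half of the proposal in [5] holds for all masses and shapes. On a frequency scale far above $\sqrt{g/l}$, where $l$ is the mean rod length, the number of soft modes is at least linear in $\omega$. The perfect crystal is extremal for the bound (5). On the scale $\sqrt{g/l}$ itself, the same pendula have $d_S\ge2$.

In particular, a generic random tree has dimension $4/3$ as a network of springs, inside the forbidden interval, and dimension $4$ as a pendulum.

These results concern the integrated density of modes. We have not proved that a pointwise density exists, and we have treated charges only on unbranched pendula. The calculation in [5] for its random matrix model is not affected.

---

[1] S. Alexander, J. Bernasconi, W. R. Schneider and R. Orbach, Rev. Mod. Phys. **53**, 175 (1981).

[2] M. Bernard and C. Texier, arXiv:2506.18693.

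[3] S. Alexander and R. Orbach, J. Physique Lettres **43**, L625 (1982).

[4] B. Durhuus, T. Jonsson and J. F. Wheater, J. Stat. Phys. **128**, 1237 (2007).

[5] J. Feinberg and R. Riser, arXiv:2012.05964; extended account in arXiv:2106.01117.

[6] M. Braun, Arch. Appl. Mech. **72**, 899 (2003).

[7] G. Meinsma, arXiv:2609.15448, Lemma 5.2.

[8] D. Aldous, Ann. Appl. Probab. **1**, 228 (1991).

[9] M. G. Krein, Prikl. Mat. Mekh. **15**, 323 (1951); Amer. Math. Soc. Transl. (2) **1**, 163 (1955).

[10] W. D. Evans, D. J. Harris and J. Lang, Proc. London Math. Soc. **83**, 390 (2001), arXiv:math/0003215.

[11] M. Sh. Birman and M. Z. Solomyak, J. Soviet Math. **3**, 408 (1975).

[12] M. A. Fiol and E. Garriga, Discrete Math. **309**, 2613 (2009).

[13] S. Janson, Probab. Surveys **9**, 103 (2012).

[14] D. Aldous, Ann. Probab. **21**, 248 (1993); T. Duquesne, Ann. Probab. **31**, 996 (2003).

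[15] L. Addario-Berry, L. Devroye and S. Janson, Ann. Probab. **41**, 1072 (2013); I. Kortchemski, Probab. Theory Relat. Fields **168**, 1 (2017).
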